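# On Explicit Inapproximability Bounds in the Optimal Communication Tree Construction Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the problem of finding a spanning tree of least total power, where each vertex pays the weight of its heaviest tree edge. Erzin, Plotnikov, and Shamardin showed that a 1.00048-approximate solution is NP-hard to construct. We prove that, unless NP = ZPP, there is no 1.06-approximate polynomial algorithm. This holds for edge weights 0 and 1, and also for points in three-dimensional space with any fixed path-loss exponent $s>1$. For edge weights $0\le a<b$, we prove that every ratio below $1+\frac{b-a}{86b+94a}$ is NP-hard to achieve. Hence, unless P = NP, the asymptotic relative error $\frac{b-a}{b+a}$ of a minimal spanning tree can be reduced at most 90 times.

Keywords: *wireless communication network, spanning tree, min-power symmetric connectivity, inapproximability*

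## INTRODUCTION

An element of a wireless network spends energy proportional to $d^s$ to transmit over a distance $d$, and a two-way link needs enough power at both ends. Keeping the network connected at least cost thus leads to a spanning tree problem in which each vertex pays for its heaviest edge. Since obstacles distort the signal, the problem is studied both for points in space and for arbitrary weighted graphs. It is known as the *Min-Power Symmetric Connectivity Problem*.

A minimal spanning tree is a 2-approximate solution, and a $(5/3+\varepsilon)$-approximate algorithm is given in [2]. The ratio $3/2+\varepsilon$ is obtained for two edge weights in [3], and for arbitrary weights in [4]. Fast algorithms for two power levels are analyzed in [5].

Erzin, Plotnikov, and Shamardin [1] proved that a minimal spanning tree with edge weights in $[a,b]$ has asymptotic ratio at most $2b/(a+b)$. They also proved that the ratio 1.00048 is NP-hard to achieve. The largest explicit bound known to us is $1+1/260\approx1.004$. Fuchs [7], continuing [6], obtained it in three-dimensional space under the assumption P ≠ NP. The excess of the optimum over a natural lower bound is shown to be logarithmically hard to approximate in [8].

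In this article, we raise the bound to 1.06 under the assumption NP ≠ ZPP, both for weights 0 and 1 (Theorem 1) and in three-dimensional space (Theorem 2). Under the weaker assumption P ≠ NP, we obtain the bound $87/86$ for general graphs. We also show that the error estimate of [1] is optimal up to an absolute constant for every interval $[a,b]$ (Theorem 3).

The main reduction arranges the sets of a covering problem as randomly ordered paths. A cheap tree then amounts to an exact covering by few pieces of these paths, and a counting argument excludes such coverings. We start from a theorem of Chan [9]. Gaps between exact and random-like coverings go back to [12, 13], and random constructions in reductions of this kind appear in [11, 14]. Theorem 3 uses the equation systems of [10], together with the idea from that paper of enforcing cycle equations at no cost.

## 1. STATEMENT OF THE PROBLEM AND CHAIN GRAPHS

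Let $G=(V,E)$ be a connected $n$-vertex graph with weights $c_{ij}\ge0$. Let $N_i(T)$ be the set of neighbors of $i$ in a spanning tree $T$. The problem is
$$W(T)=\sum_{i\in V}\max_{j\in N_i(T)}c_{ij}\ \to\ \min_T. \tag{1}$$
Denote its optimum by $W^*=W^*(G)$.

Suppose that the weights are 0 and 1. Given a set $A\subseteq V$ of *active* vertices, let $G_A$ be the spanning subgraph formed by all zero edges and by the unit edges with both ends in $A$. Then $W^*$ is the least $|A|$ for which $G_A$ is connected. If $G_A$ is disconnected, activating at most two more vertices reduces the number of its components.

Consider a finite set $U$ of *sites* covered by nonempty linearly ordered subsets $S_t$. Add a *root site* $0\notin U$ and put it in front of each $S_t$. The *chain graph* has the vertices $(t,u)$ with $u\in S_t\cup\{0\}$. Vertices with the same site are pairwise joined by zero edges. Vertices with the same $t$ are joined, in their order, into a path of unit edges, called *chain* $t$.

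An *allocation* is a partition of $U$ into possibly empty sets $A_t\subseteq S_t$. The order on $S_t$ turns $A_t$ into a binary word of length $|S_t|$. Call the words $1^\ell$ and $1^i01^j$, with $\ell,i,j\ge1$, *pieces*. Let $r(A_t)$ be the least number of pieces in a factorization of the word of $A_t$ into pieces and single zeros.

**Lemma 1.** *In a chain graph, $W^*\ge|U|+\min\sum_t r(A_t)$, where the minimum is over all allocations.*

*Proof.* Contract the vertices of each site. Among the unit edges of an optimal tree, choose a spanning tree $T'$ of the contracted graph, rooted at 0. Before contraction, the $|U|$ edges of $T'$ form some number $r$ of vertex-disjoint maximal subpaths of chains. These have $|U|+r$ vertices, so $W^*\ge|U|+r$.

Each subpath is a path of $T'$ and has a unique site nearest to the root. Allocate its other sites to its chain. Every $u\in U$ is allocated exactly once, by the subpath containing the edge from $u$ to its parent. Each subpath gives an interval with one position removed, which is a piece. Hence $\sum_t r(A_t)\le r$. □

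Put $z=e^{-10}$. For arguments in $[0,1]$, define
$$f(p)=\inf_{\tau>\sqrt z}\Big\{\tau p-(1-p)\ln\Big(1-\frac z{\tau^2}\Big)\Big\},\qquad P(p_1,\dots,p_\ell)=\sum_{j}p_j\prod_{i\ne j}(1-p_i).$$
Thus $P$ is the probability that exactly one of several independent events occurs. We use the conventions $\ln0=-\infty$ and $0^0=1$.

**Lemma 2.** *Order the sets $S_t$ independently and uniformly at random. Let $Z$ be the sum of $z^{\sum_t r(A_t)}$ over all allocations. Then*
$$\mathbb E Z\le\prod_t(|S_t|+1)^2\cdot\sup_p e^{H(p)},\qquad H(p)=\sum_{u\in U}\ln P\big((p_t)_{t:\,u\in S_t}\big)+\sum_t|S_t|f(p_t),$$
*where $p_t\in[0,1]$ and $\sum_t|S_t|p_t=|U|$.*

*Proof.* Fix $\tau>\sqrt z$. Give each letter 1 the weight $e^{-\tau}$ and each letter 0 the weight $\mu=1-z/\tau^2$. Weights multiply, and each piece gets an additional factor $z$. There are $\ell$ pieces with $\ell$ ones, so the total weight of the single zero and all pieces is at most
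$$\mu+z\sum_{\ell\ge1}\ell e^{-\tau\ell}=\mu+\frac{z}{4\sinh^2(\tau/2)}\le1.$$
Regard these weights as probabilities and draw factors independently. Distinct factor sequences of the same total length $L$ are mutually exclusive beginnings of this process. Summing over the words of length $L$ with $m$ ones, we get $\sum z^{r}\mu^{L-m}e^{-\tau m}\le1$. Hence $\sum z^r\le e^{Lf(p)}$, where $p=m/L$.

The word of a fixed $m$-element subset of a randomly ordered $L$-element set is uniform among $\binom Lm$ words. Also, $\binom Lm p^m(1-p)^{L-m}\ge1/(L+1)$. Therefore, with $p_t=|A_t|/|S_t|$,
$$\mathbb E z^{r(A_t)}\le(|S_t|+1)\,e^{|S_t|f(p_t)}\,p_t^{|A_t|}(1-p_t)^{|S_t|-|A_t|}.$$

Multiply over $t$ and sum over the allocations with prescribed sizes $|A_t|$. Consider random subsets of the $S_t$ that include each element independently with probability $p_t$. The sum of the products $\prod_t p_t^{|A_t|}(1-p_t)^{|S_t|-|A_t|}$ is at most the probability that these subsets partition $U$, which equals $\prod_uP((p_t)_{t:\,u\in S_t})$. Finally, the sizes can be prescribed in at most $\prod_t(|S_t|+1)$ ways. □

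## 2. AN AUXILIARY NP-HARD PROBLEM

Let $q=67$, and let $\mathbb F$ be the field of $q$ elements. For $w\in\mathbb F^2$, put $\lambda_i(w)=w_1+iw_2$ for $0\le i<q$ and $\lambda_q(w)=w_2$. Exactly one of these forms vanishes at each nonzero point.

A *test system* consists of a set $\Gamma$ of variables, split into disjoint parts $\Gamma_0,\dots,\Gamma_q$, and a list of *tests* $(v_i,\beta_i)_{i=0}^q$ with $v_i\in\Gamma_i$ and $\beta_i\in\mathbb F$. An assignment $\psi:\Gamma\to\mathbb F$ *satisfies* a test if the $q+1$ lines $\lambda_i(w)=\psi(v_i)+\beta_i$ have a common point, the *center*. In that case they cover every other point of $\mathbb F^2$ exactly once.

Call the system *$\varepsilon$-satisfiable* if some assignment satisfies at least a $1-\varepsilon$ share of the tests. Call it *$\varepsilon$-uniform* if every $g:\Gamma\times\mathbb F\to[0,1]$ obeys
$$\Big|\mathbb E\prod_{i=0}^q g\big(v_i,\lambda_i(w)-\beta_i\big)-\mathbb E\prod_{i=0}^q\bar g(v_i)\Big|\le\varepsilon. \tag{2}$$
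Here $\bar g(v)$ is the mean of $g(v,\cdot)$, and the test and $w\in\mathbb F^2$ are independent and uniform.

We use Theorem 1.1 of Chan [9], in the partite form in which it is proved there. Let $C$ be a proper subspace of $\mathbb F^K$, $K\ge3$, whose projection onto every pair of coordinates is surjective. An instance has $K$ disjoint sets of variables and a list of constraints $(u_l,\beta_l)_{l=1}^K$, with $u_l$ in the $l$th set and $\beta_l\in\mathbb F$. An assignment $\psi$ satisfies a constraint if $(\psi(u_l)+\beta_l)_l\in C$. For every $\eta>0$, it is NP-hard to distinguish between the following cases:

(i) some assignment satisfies at least a $1-\eta$ share of the constraints;

(ii) every assignment satisfies at most a $|C|/q^K+\eta$ share.

**Lemma 3.** *For every $\varepsilon>0$, it is NP-hard to distinguish $\varepsilon$-satisfiable test systems from $\varepsilon$-uniform ones.*

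*Proof.* Fix a large $m$, and let $e_1,\dots,e_K$ represent the one-dimensional subspaces of $\mathbb F^m$. Apply Chan's theorem to $C=\{(\langle\theta,e_l\rangle)_l:\theta\in\mathbb F^m\}$.

The part $\Gamma_i$ consists of the triples $(u,\gamma,i)$, where $u$ is an original variable and $\gamma\in\mathbb F\setminus\{0\}$. Given a constraint and a nonzero vector $y=\gamma e_l$, put $v_i(y)=(u_l,\gamma,i)$ and $\beta(y)=\gamma\beta_l$. For each constraint and each linearly independent pair $y,y'\in\mathbb F^m$, create the test
$$\big(v_i(\lambda_i(y,y')),\ \beta(\lambda_i(y,y'))\big)_{i=0}^q.$$

In case (i), assign $\gamma\psi(u)$ to $(u,\gamma,i)$. If a constraint is satisfied with the vector $\theta$, then each of its tests has the center $(\langle\theta,y\rangle,\langle\theta,y'\rangle)$. So the system is $\eta$-satisfiable.

Consider case (ii), and let $\zeta$ be a primitive $q$th root of unity. We may add a separate constant to the values in each of the $K$ sets of variables. Hence, for every $\psi$, the vector $(\psi(u_l)+\beta_l)_l$ lies in each coset of $C$ with probability at most $|C|/q^K+\eta$. Consequently,
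$$\big|\mathbb E\,\zeta^{\sum_l\nu_l(\psi(u_l)+\beta_l)}\big|\le q^K\eta\qquad\text{for all nonzero }\nu\in C^\perp.$$

The convex hull of the $q$th roots of unity contains the disk of radius $1/2$. So, given complex functions $\varphi_l$ with $|\varphi_l|\le1$, we can choose the values of $\psi$ independently at random so that $\mathbb E\zeta^{\nu_l\psi(u)}=\varphi_l(u)/2$ on the $l$th set whenever $\nu_l\ne0$. This gives
$$\Big|\mathbb E\prod_{l:\,\nu_l\ne0}\varphi_l(u_l)\zeta^{\nu_l\beta_l}\Big|\le(2q)^K\eta. \tag{3}$$

Expand $g(v,\alpha)=\sum_{\sigma\in\mathbb F}\hat g(v,\sigma)\zeta^{\sigma\alpha}$. Then $|\hat g|\le1$ and $\hat g(v,0)=\bar g(v)$. The left side of (2) is at most the sum, over nonzero $(\sigma_0,\dots,\sigma_q)$, of the terms
$$\Big|\mathbb E\prod_iF_i(\lambda_i(y,y'))\Big|,\qquad F_i(y)=\hat g(v_i(y),\sigma_i)\,\zeta^{-\sigma_i\beta(y)},\quad F_i(0)=0. \tag{4}$$
Letting $y,y'$ range over all pairs changes such a term by at most $2q^{2-m}$.

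Choose $j$ with $\sigma_j\ne0$. For a fixed constraint, the generalized von Neumann inequality [15, Section 1.3] gives
$$\Big|\mathbb E_{y,y'}\prod_iF_i(\lambda_i(y,y'))\Big|^{2^q}\le\mathbb E_{y_0,\dots,y_q}\prod_{\omega\in\{0,1\}^q}\mathcal C^{|\omega|}F_j(y_0+\omega_1y_1+\dots+\omega_qy_q), \tag{5}$$
where $\mathcal C$ is complex conjugation. To obtain (5), shift $(y,y')$ by an independent random element of the kernel of each $\lambda_i$ with $i\ne j$, and apply the Cauchy–Schwarz inequality once for each shift.

The vectors $y_0,\dots,y_q$ are linearly independent except with probability at most $q^{q+1-m}$. When they are independent, the arguments on the right of (5) are $\gamma_\omega e_{l(\omega)}$ with $\gamma_\omega\neq0$ and distinct indices $l(\omega)$. The product then has the form appearing in (3), with $\nu_{l(\omega)}=-(-1)^{|\omega|}\sigma_j\gamma_\omega\ne0$ and all other $\nu_l=0$. The alternating sum of the arguments is zero, so $\sum_l\nu_le_l=0$; that is, $\nu\in C^\perp$.

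Averaging (5) over the constraints and using Jensen's inequality, we bound each term (4) by
$$2q^{2-m}+\big(q^{q+1-m}+(2q)^K\eta\big)^{1/2^q}.$$
There are fewer than $q^{q+1}$ terms. It remains to choose first $m$ large and then $\eta\le\varepsilon$ small. □

## 3. SOME ESTIMATES FOR EXACT COVERINGS

Put
$$h=20,\qquad k=q+1=68,\qquad D=q+h=87,\qquad N=q^2+kh=5849,$$
and let $B(x)=qx(1-x)^{q-1}$.

**Lemma 4.** *If $p\in[0,1]^q$ has mean $x$, then*
$$h\ln P(p)+D\sum_\alpha f(p_\alpha)\le h\ln B(x)+hqx+8.071.$$

*Proof.* We may assume $0<x<1$, since otherwise $P(p)=0$. Let $p_1$ be a largest coordinate. Using first $1-p_1\le1-p_\alpha$ and then $t\le e^{t-1}$, we obtain
$$P(p)\le qx\prod_{\alpha\ne1}(1-p_\alpha)\le B(x)\exp\sum_{\alpha\ne1}\frac{x-p_\alpha}{1-x}=B(x)\exp\frac{p_1-x}{1-x}\le B(x)e^{p_1}.$$

Taking $\tau=0.036$ gives $f(p_1)\le0.036$, because $-\ln(1-z/\tau^2)<0.0357$. Taking $\tau=h/D$ gives $f(p_\alpha)\le hp_\alpha/D+0.00086$ for $\alpha\ne1$. Add these bounds and note that $87(0.036+66\cdot0.00086)<8.071$. □

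**Lemma 5.** *On $[0,1]^k$, the function $\Phi(x)=q^2\ln P(x)+h\sum_i\ln B(x_i)$ has maximum less than $-5805$.*

*Proof.* The function $e^\Phi$ is continuous and vanishes on the boundary, so the maximum is attained at an interior stationary point. Put $o_i=x_i/(1-x_i)$ and $S=\sum_io_i$. Then
$$\Phi=q^2\ln S+h\sum_i\ln(qo_i)-qD\sum_i\ln(1+o_i),$$
and the stationarity conditions are
$$q^2o_i/S+h-qDx_i=0. \tag{6}$$

Summing (6) gives $\sum_ix_i=N/(qD)$. Multiplying (6) by $1-x_i$ shows that all $x_i$ are roots of one quadratic polynomial, whose roots have product $h/(qD)$.

Suppose that two distinct roots occur, $j$ and $k-j$ times. The inequality of arithmetic and geometric means gives
$$j(k-j)\le\frac{N^2}{4hqD}<74.$$
Hence one root $x'$ occurs $q$ times and the other root $x''$ occurs once. They satisfy $qx'+x''=5849/5829$ and $qx'x''=20/87$.

Thus, up to permutation, there are only three candidates for the maximum. Their rounded values are as follows.

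| Point | $\ln P(x)$ | $\sum_i\ln B(x_i)$ | $\Phi$ |
|---|---|---|---|
| all $x_i=0.01475634$ | $-0.992617$ | $-67.494$ | $-5805.7$ |
| $qx'=0.353954,\ x''=0.649477$ | $-0.610811$ | $-158.425$ | $-5910.4$ |
| $qx'=0.649477,\ x''=0.353954$ | $-0.904120$ | $-97.659$ | $-6011.8$ |

All three values are below $-5805$. □

**Lemma 6.** *There is $\varepsilon_0>0$ with the following property. Take an $\varepsilon_0$-uniform test system and any $p:\Gamma\times\mathbb F\to[0,1]$. Put $x_v=\bar p(v)$ and $Q=P\big((p(v_i,\lambda_i(w)-\beta_i))_{i=0}^q\big)$. Then, over a random test and a random $w$,*
$$\mathbb E\Big[q^2\ln Q+h\sum_i\ln B(x_{v_i})\Big]\le-5804.$$

*Proof.* As $\delta\to0$, the functions $(P(x)+\delta)^{q^2}\prod_iB(x_i)^h$ converge uniformly to $e^{\Phi(x)}$. So we can fix $\delta>0$ for which Lemma 5 remains true with $P+\delta$ in place of $P$. For $x=(x_{v_0},\dots,x_{v_q})$, concavity of the logarithm gives
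$$\ln Q\le\ln(P(x)+\delta)+\frac{Q-P(x)}{P(x)+\delta}.$$
It suffices to show that the last fraction has mean at most $q^{-2}$.

Choose a polynomial $R$ within $q^{-2}/2$ of $1/(P+\delta)$ on $[0,1]^k$. Let $\|R\|$ be the sum of the absolute values of its coefficients. For a monomial $\prod_ix_{v_i}^{n_i}$ and an index $j$, apply (2) to the function
$$g(v,\alpha)=\begin{cases}x_v^{n_j}\,p(v,\alpha),&v\in\Gamma_j,\\ x_v^{n_i}\,(1-p(v,\alpha)),&v\in\Gamma_i,\ i\ne j.\end{cases}$$
Summing over $j$ and over the monomials of $R$, we get $|\mathbb E(Q-P(x))R(x)|\le k\|R\|\varepsilon_0$. Since $|Q-P(x)|\le1$, it is enough to require $k\|R\|\varepsilon_0\le q^{-2}/2$. □

## 4. AN ACCURACY BOUND FOR POLYNOMIAL ALGORITHMS

Put $\varepsilon=\min\{\varepsilon_0,10^{-5}\}$ and take a test system from Lemma 3, discarding unused variables. Repeat its whole list polynomially many times, so that the number $M$ of tests satisfies
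$$(DM+1)^{2q|\Gamma|}\le e^M. \tag{7}$$
In particular, $M\ge10|\Gamma|$. Let $d_v$ be the number of tests containing $v$, so that $\sum_vd_v=kM$.

For each test, create $q^2$ *test sites*, indexed by $w\in\mathbb F^2$. For each variable $v$, create $hd_v$ *private sites*. For $v\in\Gamma_i$ and $\alpha\in\mathbb F$, the set $S_{v,\alpha}$ consists of

- all private sites of $v$;
- in each test containing $v$, the $q$ sites with $\lambda_i(w)=\alpha+\beta_i$.

Thus $|U|=NM$ and $|S_{v,\alpha}|=Dd_v$. The private sites are needed because the sets $S_{v,\alpha}$ with $v\in\Gamma_0$ always cover the test sites exactly.

Order all sets independently and uniformly at random, and let $G$ be the resulting chain graph.

**Lemma 7.** *If the system is $\varepsilon$-satisfiable, then $W^*(G)\le5883M$ for every choice of the orders.*

*Proof.* Take an assignment $\psi$ satisfying at least $(1-\varepsilon)M$ tests, and activate all vertices of the chains $(v,\psi(v))$. Each private site lies on exactly one of these chains. So does each site of a satisfied test, except its center, which lies on $q+1$ of them.

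Leave the chains with $v\in\Gamma_0$ intact. They connect the centers of all satisfied tests to the root. On every other chosen chain, list these centers in their order as $u_1,\dots,u_\ell$, and deactivate the vertex at $u_j$ for each odd $j<\ell$. Every remaining stretch of the chain contains the root or a center, so it stays connected to the root. At most $(\ell+1)/2$ centers remain active on this chain.

Only sites of unsatisfied tests can now be disconnected from the root. Connect them by activating at most two vertices per site. Apart from the root vertices and the terms $1/2$ above, a satisfied test accounts for at most $N+q/2$ active vertices. An unsatisfied test accounts for at most $kh+kq+2q^2=N+9045$. Therefore,
$$W^*\le(5882.5+9045\varepsilon)M+\tfrac32|\Gamma|\le5883M.\qquad\square$$

**Lemma 8.** *If the system is $\varepsilon$-uniform, then $W^*(G)>6239M$ with probability at least $1-e^{-9M}$.*

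*Proof.* Take densities $p(v,\alpha)$ as in Lemma 2. In the notation of Lemma 6, they satisfy $D\sum_vd_vqx_v=NM$, and
$$H(p)=Mq^2\,\mathbb E\ln Q+\sum_vd_v\Big(h\ln P(p(v,\cdot))+D\sum_\alpha f(p(v,\alpha))\Big).$$
Lemmas 4 and 6 give
$$\frac{H(p)}M\le\mathbb E\Big[q^2\ln Q+h\sum_i\ln B(x_{v_i})\Big]+\frac{hN}D+8.071k\le-5804+1345+549=-3910.$$
By Lemma 2 and (7), $\mathbb EZ\le e^{-3909M}$.

If $W^*\le6239M=|U|+390M$, then Lemma 1 yields an allocation with at most $390M$ pieces, and so $Z\ge e^{-3900M}$. By Markov's inequality, this has probability at most $e^{-9M}$. □

Now suppose that a 1.06-approximate polynomial algorithm exists. Run it on $G$ and accept if the resulting tree has power at most $6239M$. Since $1.06\cdot5883<6236$, we always accept an $\varepsilon$-satisfiable system. We reject an $\varepsilon$-uniform system with high probability. By Lemma 3, NP ⊆ coRP, which implies NP = ZPP. We arrive at

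**Theorem 1.** *Unless NP = ZPP, Problem (1) has no 1.06-approximate polynomial algorithm, even when all edge weights are 0 or 1.*

**Remark 1.** The same argument excludes bounded-error randomized algorithms unless NP ⊆ BPP. Since the gap concerns the value $W^*$, it also limits lower bounds such as those proposed in [1]. Unless NP = ZPP, no polynomially computable lower bound is always at least $W^*/1.06$.

## 5. PARTICULAR CASES

### 5.1. Points in Three-Dimensional Space

Fix $s>1$. For a finite set $\Pi\subset\mathbb R^3$, let $W^*(\Pi)$ be the optimum of (1) on the complete graph whose weights are the $s$th powers of the distances. As in [6, 7], we imitate zero edges by densely placed points.

**Lemma 9.** *Given a chain graph $G$, we can construct in polynomial time a set $\Pi\subset\mathbb Q^3$ with $W^*(G)\le W^*(\Pi)\le W^*(G)+1$.*

*Proof.* Let $G$ have $n$ vertices, and put $L=n+1$. Give the vertices integer abscissas $\xi_i$, consecutive along each chain, with gaps of length $L$ between successive chains. Number all sites, including the root, by $1,2,\dots$, and let $u(i)$ be the number of the site of vertex $i$.

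The *wire* of vertex $i$ is the polygonal line
$$(\xi_i,0,0),\quad(\xi_i,Lu(i),0),\quad(\xi_i,Lu(i),L).$$
The *bus* of site $u$ is the segment of points $(\xi,Lu,L)$ with $\min_i\xi_i\le\xi\le\max_i\xi_i$. The total length $\Lambda$ of the wires and buses is polynomial in $n$. Choose a polynomially bounded integer $J$ with $J^{s-1}\ge2\Lambda$. Let $\Pi$ consist of the points of the wires and buses with all coordinates in $J^{-1}\mathbb Z$.

The points belonging to one site can be connected by edges of length $1/J$. Over all sites, this takes power at most $2\Lambda J\cdot J^{-s}\le1$. Add the unit edges of an optimal tree of $G$, placed between the points $(\xi_i,0,0)$. The result is connected, which proves the upper bound.

For the lower bound, take an optimal tree on $\Pi$. Its power is at most $L$, so all its edges are shorter than $L$. A bus is at distance at least $L$ from the wires and buses of other sites. Hence every tree edge between different sites joins the wires of two vertices $i,j$ of one chain. Its length is at least $|\xi_i-\xi_j|\ge1$.

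Let $R_i$ be the largest value of $|\xi_i-\xi_j|$ over such edges at wire $i$, or 0 if there are none. The wires are disjoint, so $W^*(\Pi)\ge\sum_iR_i^s\ge\sum_iR_i$.

For each $i$, activate the vertices of $G$ with abscissas $\xi_i,\dots,\xi_i+R_i-1$. If a tree edge joins wires $i$ and $j$ of different sites, then the whole subpath from $i$ to $j$ is active. So $G_A$ is connected, and $W^*(G)\le\sum_iR_i$. □

Since $1.06(5883M+1)<6239M$, the argument of Section 4 now yields

**Theorem 2.** *Fix $s>1$. Unless NP = ZPP, Problem (1) has no 1.06-approximate polynomial algorithm for points in $\mathbb R^3$ with weights equal to the $s$th powers of the distances.*

### 5.2. Weights from a Given Interval

Here the reduction is deterministic. We use the systems of equations over $\{0,1\}$ constructed in [10, Theorem 3 and its proof]. They have $21m$ variables arranged in disjoint cycles, and the following equations:

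- $21m$ *cycle equations* $x=y$, one for each pair of neighbors on a cycle;
- $9m$ equations $x\oplus y=1$ and $m$ parity equations in three variables, with each variable in exactly one of these.

For every $\varepsilon>0$, it is NP-hard to distinguish whether some assignment violates at most $\varepsilon m$ equations or every assignment violates at least $(1/2-\varepsilon)m$. The construction makes two cycles per variable of an initial system of $m$ equations. By first repeating the initial equations a constant number of times, we may assume that there are at most $\varepsilon m$ cycles.

Build a graph with weights 0 and 1 as follows.

1. Take a root vertex. For each variable $x$, take two vertices $x^0,x^1$ joined by a zero edge.
2. Turn each cycle into a path by discarding one equation. For neighbors $x,y$ on a path, add the unit edges $x^0y^0$ and $x^1y^1$. Join both vertices of the first variable of each path to the root by unit edges.
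3. Write each non-cycle equation as two or four clauses, one for each forbidden assignment. This gives $22m$ clauses. For each clause, take one vertex per literal and join these vertices pairwise by zero edges. Join the vertex of the literal "$x=\alpha$" to $x^\alpha$ by a unit edge.

The graph has $n=1+42m+36m+12m=90m+1$ vertices.

**Lemma 10.** *If the least number of violated equations is $\kappa$, then*
$$43m+\kappa-\varepsilon m\le W^*\le43m+2\kappa+1.$$

*Proof.* Take a best assignment. Activate the root, the vertex of each variable given by its value, and the vertex of one true literal in each true clause. A violated equation breaks at most one path or falsifies exactly one clause. So $G_A$ has at most $\kappa+1$ components, which gives the upper bound.

Conversely, take an optimal tree and call the ends of its unit edges active. Every variable and every clause has an active vertex. Let $n_1$ variables have two active vertices, and let the clauses have $22m+n_2$ active vertices in all. Then $W^*\ge43m+n_1+n_2$.

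Contract all zero edges of the graph, and choose a spanning tree of the result among the unit edges of our tree. It has $43m$ edges, of which at most $22m+n_2$ meet clauses. Each other edge joins a variable to its predecessor on the path, the root being the predecessor of the first variable. Hence at most $n_2$ of these $21m$ pairs are not joined.

Give each variable with a single active vertex the corresponding value. Consider the equations involving only such variables. The non-cycle ones hold, because each clause is joined to an active variable vertex. A cycle equation can fail only if it was discarded or its pair is not joined. So at most $\varepsilon m+n_2$ of these equations fail.

Assign the remaining $n_1$ variables one at a time. Each step completes at most three equations, and we can choose the value so that at most one of them fails. Hence $\kappa\le\varepsilon m+n_1+n_2$. □

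Now replace the weights 0 and 1 by $a$ and $b$. The power of every spanning tree changes from $W$ to $an+(b-a)W$. By Lemma 10, as $\varepsilon\to0$ and $m\to\infty$, the ratio between the bounds in the two cases tends to
$$\frac{90a+43.5(b-a)}{90a+43(b-a)}=1+\frac{b-a}{86b+94a}.$$
Thus we have obtained

**Theorem 3.** *Fix rational numbers $0\le a<b$. On graphs with edge weights in $\{a,b\}$, it is NP-hard to approximate Problem (1) within any constant ratio less than $1+\frac{b-a}{86b+94a}$. For $a=0$, this bound equals $87/86$.*

**Remark 2.** By [1, Theorem 1], the asymptotic relative error of a minimal spanning tree with weights in $[a,b]$ is at most $(b-a)/(b+a)$. Since $86b+94a\le90(b+a)$, no polynomial algorithm guarantees less than $1/90$ of this error on any such interval, unless P = NP.

## 6. CONCLUSIONS

We showed that, unless NP = ZPP, an optimal communication tree cannot be approximated within 1.06 in polynomial time. This holds for weights 0 and 1 and in three-dimensional space. The excluded relative error is 125 times that of [1] and more than 15 times that of [7], although those results assume only P ≠ NP.

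Under P ≠ NP, we obtained the bound $87/86$ for general graphs. We also determined, up to a factor of 90, how the best asymptotic relative error depends on the interval of weights.

We did not derandomize the reduction of Section 4, and we did not close the gap between 1.06 and the ratio $3/2+\varepsilon$ of [3, 4].

## REFERENCES

1. A. I. Erzin, R. V. Plotnikov, and Yu. V. Shamardin, "On Some Polynomially Solvable Cases and Approximate Algorithms in the Optimal Communication Tree Construction Problem," J. Appl. Indust. Math. **7** (2), 142–152 (2013).
2. E. Althaus et al., "Power Efficient Range Assignment for Symmetric Connectivity in Static Ad Hoc Wireless Networks," Wireless Networks **12** (3), 287–299 (2006).
3. Z. Nutov and A. Yaroshevitch, "Wireless Network Design via 3-Decompositions," Inform. Process. Lett. **109** (19), 1136–1140 (2009).
4. F. Grandoni, "On Min-Power Steiner Tree," in *Proc. ESA* (2012); arXiv:1205.3605.
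5. S. Hoffmann and E. Wanke, "Minimum Power Range Assignment for Symmetric Connectivity in Sensor Networks with Two Power Levels," arXiv:1605.01752 (2016).
6. A. E. F. Clementi, P. Penna, and R. Silvestri, "On the Power Assignment Problem in Radio Networks," Mobile Networks Appl. **9**, 125–140 (2004).
7. B. Fuchs, "On the Hardness of Range Assignment Problems," ECCC, TR05-113 (2005); in *Proc. CIAC* (2006).
8. M. Bentert, R. van Bevern, A. Nichterlein, and R. Niedermeier, "Parameterized Algorithms for Power-Efficient Connected Symmetric Wireless Sensor Networks," arXiv:1706.03177 (2017).
9. S. O. Chan, "Approximation Resistance from Pairwise-Independent Subgroups," J. ACM **63** (3) (2016); ECCC, TR12-110.
10. M. Karpinski, M. Lampis, and R. Schmied, "New Inapproximability Bounds for TSP," J. Comput. System Sci. **81** (8), 1665–1677 (2015); arXiv:1303.6437.
11. P. Berman and M. Karpinski, "Efficient Amplifiers and Bounded Degree Optimization," ECCC, TR01-053 (2001).
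12. U. Feige, "A Threshold of ln n for Approximating Set Cover," J. ACM **45** (4), 634–652 (1998).
13. V. Guruswami and L. Trevisan, "The Complexity of Making Unique Choices: Approximating 1-in-k SAT," in *Proc. APPROX* (2005).
14. L. Trevisan, "Non-Approximability Results for Optimization Problems on Bounded Degree Instances," in *Proc. STOC* (2001).
15. T. Tao, *Higher Order Fourier Analysis* (Amer. Math. Soc., Providence, 2012).
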